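# Drift-Certified Conformal Prediction: Time-Averaged Coverage of True States under Slow, Arbitrarily Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot must calibrate its world model on state estimates, although its safety depends on the true states. The estimation noise is unbounded, drifts over time, and may depend on the model's residuals in unknown ways. Existing conformal methods either restrict this dependence or enlarge their sets by a constant factor. We show that slow drift can replace the restriction. Suppose that trajectories are i.i.d. and that the law of the standardized noise lies in a known class with root-mean-square step at most $\delta$. We construct prediction sets with finite-sample, time-averaged coverage $1-\alpha$ of the true states, for every world model and every dependence between noise and residuals. If the observed data also mix over time and have bounded scale and density, and the horizon is at least $1/\delta$, the unknown dependence costs only $O(\sqrt\delta\log^{3/4}(2/\delta))$ in coverage level, using $4/\alpha$ calibration trajectories. In a scalar model with Gaussian marginals we prove a matching lower bound for all procedures, including randomized and adaptive ones. There, with lengths capped at a large constant, the minimax excess length has order $(1-\rho)^{1/4}\log^{3/4}\frac1{1-\rho}$ as the lag-one noise correlation $\rho$ tends to one. Without time averaging, or without slowness, a factor $\sqrt2$ in length is unavoidable in that model.

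## 1 Introduction

A trajectory world model predicts a robot's next state, and conformal prediction (CP) equips the prediction with a calibrated error bound. Outside a motion-capture laboratory, both the inputs and the labels come from a state estimator. Its errors at consecutive steps are nearly equal and largely cancel in the observed residual, so ordinary CP covers the next estimate and can miss the next true state.

Anonymous (2027) identified this effect and proposed Noise-Informed Conformal Prediction (NICP). It adds independent synthetic noise to the calibration residuals, scaled by the covariance that the estimator reports. NICP performs well in experiments, but its guarantee has two conditions that are hard to check without ground truth. *First,* the model error must be uncorrelated with the estimation noise, although a slipping foot, for example, disturbs both. *Second,* the true and augmented errors must be centered Gaussian, or belong to one elliptical family. The usual alternative adds a bound on the noise to a bound on the residual. It tolerates any dependence, but in the same experiments its sets are about twice the oracle size.

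We ask whether one can tolerate any dependence and still approach the oracle size. At a single time step this is impossible. Along a trajectory it is possible, because of the temporal correlation that created the difficulty. To increase the number of misses, the noise has to line up with the residuals. A slowly drifting path cannot keep lining up with a rapidly fluctuating sequence, even if it is chosen with full knowledge of that sequence. Moreover, the best alignment that any slow path can achieve is computable from the observed data.

Let $\delta$ bound the root-mean-square step of the standardized noise, and put

$$r(\delta)=\sqrt{\delta}\,\log^{3/4}(2/\delta). \tag{1}$$

We prove the following results.

**i) Decoupling.** For regular, mixing residuals and horizon $T\ge1/\delta$, augmentation by independent noise reproduces the time-averaged law of the true score up to $O(r(\delta))$, whatever the actual dependence (Theorem 1).

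**ii) Validity and size.** For i.i.d. trajectories and a known class of slow noise laws, Drift-Certified Conformal Prediction (DCCP) has finite-sample time-averaged coverage. This needs no mixing, no independence and no condition on the shape of the errors (Theorem 2). Under the conditions of i), it gives up only $O(r(\delta))$ in level (Theorem 3).

**iii) Optimality.** In a scalar model with Gaussian marginals, for small $\delta$ and $T\ge 1/\delta$, the minimax excess of capped length over all procedures is $\Theta(r(\delta))$, including the logarithmic factor (Theorem 4).

## 2 Related Work

**Conformal Prediction without Clean Labels.** Conformal bounds for state estimators usually rely on ground-truth calibration states (Lindemann et al., 2024). Methods that avoid clean labels typically constrain how the noise relates to the signal. Einbinder et al. (2024) use stochastic dominance of the noisy scores, Cohen et al. (2025) use a known noise kernel, and Zheng et al. (2026) use a specified law of the observation given the latent variable. NICP uses the two conditions above. Score inflation (Gendler et al., 2021) and union bounds over noise quantiles (Huang et al., 2026) allow arbitrary dependence. Like the classical bounds of Makarov (1982), they use only one-time information about the noise, which forces a constant-factor loss (Proposition 2). We know of no earlier method that is valid under arbitrary dependence and has vanishing excess size when noise and residual are of comparable magnitude.

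**Disjointness, Chaining and Matching.** The principle that two processes of different types must be independent under every stationary coupling is due to Furstenberg (1967). Theorem 1 is a quantitative statement of this kind. The exponent $3/4$ was discovered by Leighton and Shor (1989) for grid matching and explained through chaining by Talagrand (2021). Otto et al. (2025) analyze the related problem of curves in a Brownian potential. We borrow the multiscale geometry of those works. Our upper bound also follows information-theoretic generalization bounds and their chained forms (Xu and Raginsky, 2017; Asadi et al., 2018; Chu and Raginsky, 2023). The statistic used by DCCP combines a two-sample discrepancy (Bartlett et al., 2002) with a Lagrangian penalty (Sinha et al., 2018), and its leave-one-out analysis resembles that of conformal risk control (Angelopoulos et al., 2024). Our contributions are the reduction of calibration without ground truth to this geometry, the finite-sample procedure, and the lower bound for all prediction rules.

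## 3 Preliminaries

**World model and errors.** A fixed model $f_M$ maps the observed input $\mathbf x^{\rm obs}_t$ to a prediction of the true next state $\mathbf y_t\in\mathbb R^d$, for $t=1,\dots,T$. The estimator returns $\mathbf y_t^{\rm obs}=\mathbf y_t+\epsilon_t$. The observed and true errors are

$$e_t=f_M(\mathbf x_t^{\rm obs})-\mathbf y_t^{\rm obs},\qquad e_t^{\rm true}=f_M(\mathbf x_t^{\rm obs})-\mathbf y_t=e_t+\epsilon_t .$$

We write $\epsilon_t=A_tZ_t$, where $A_t$ is an observed matrix such as the square root of the reported covariance. The observed record of a trajectory is $O=(O_t)_{t\le T}$ with $O_t=(e_t,A_t)$. The standardized noise path $Z=(Z_t)_{t\le T}$ is never observed.

**Time-averaged coverage.** Fix a norm $s$ as the score and a level $\alpha\in(0,1)$. From $N$ calibration trajectories we seek sets $\widehat{\mathcal C}_t$ such that, on a new trajectory,

$$\frac1T\sum_{t=1}^T\mathbb P\big(\mathbf y_t\in\widehat{\mathcal C}_t\big)\ge1-\alpha . \tag{2}$$

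Coverage averaged over time steps is what the experiments of Anonymous (2027) measure. It is weaker than the per-step coverage in their theorem.

Throughout, $\|\cdot\|$ is the Euclidean norm, $H$ is Shannon entropy in nats, and $\phi,\Phi$ are the standard normal density and distribution function.

## 4 Methodology

### 4.1 Problem Statement

For $\delta>0$, define the energy of a path $z\in(\mathbb R^d)^T$ by

$$\mathcal E(z)=\frac1{2dT}\Big(\sum_{t=1}^T\|z_t\|^2+\frac1{\delta^2}\sum_{t=2}^T\|z_t-z_{t-1}\|^2\Big).$$

**Assumption 1.** *The pairs $(O^{(i)},Z^{(i)})$, $i=1,\dots,N+1$, are i.i.d. The law of $Z^{(i)}$ belongs to a known class $\mathcal N$, and $\mathbb E\,\mathcal E(Z)\le1$ under every law in $\mathcal N$.*

The dependence between $O^{(i)}$ and $Z^{(i)}$ is unrestricted. Two classes are of particular interest. Both require

$$\frac1{dT}\sum_{t=2}^T\mathbb E\|Z_t-Z_{t-1}\|^2\le\delta^2. \tag{3}$$

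The *Gaussian-marginal class* $\mathcal N_{\rm G}(\delta)$ also requires $Z_t\sim N(0,I_d)$ for each $t$. The *covariance class* requires instead only $\mathbb EZ_t=0$ and $\operatorname{Cov}(Z_t)\preceq I_d$, which describes a conservative estimator with errors of unknown shape.

For scalar noise of unit variance, (3) holds with $\delta^2=2(1-\rho)$ if consecutive values have correlation at least $\rho$. This is the correlation between the input noise and the label noise. For accumulating noise, $\delta$ can be read from the covariances alone.

**Proposition 1.** *Let $\epsilon_t$ have mean zero and deterministic covariance $\Sigma_t\succ0$, and let $\epsilon_t-\epsilon_{t-1}$ be uncorrelated with $\epsilon_{t-1}$. With $A_t=\Sigma_t^{1/2}$, condition (3) holds whenever*

$$\delta^2\ge\frac1{dT}\log\frac{\det\Sigma_T}{\det\Sigma_1}.$$

For random-walk drift this gives $\delta^2=(\log T)/T$ and $r(\delta)\asymp T^{-1/4}\log T$. The proof is in Appendix A.

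### 4.2 Augmentation without Independence

For a radius $q\ge0$, a candidate noise path $z$ and $0\le\tau\le T$, let

$$S_t(z_t)=s(e_t+A_tz_t),\qquad L^\tau(q,z)=\frac1T\sum_{t\le\tau}\mathbf 1\{S_t(z_t)>q\},\qquad L=L^T .$$

Thus $L(q,Z)$ is the fraction of steps at which the ball of radius $q$ misses the true state. For fixed $(q,z)$, let $\bar L^\tau(q,z)=\mathbb EL^\tau(q,z)$. A subscript $i$ refers to trajectory $i$.

The next assumption concerns observed data only. The validity of DCCP will not depend on it.

**Assumption 2.** *There are constants $\kappa,m\ge1$ with the following properties.*

*(a) For all $t$ and $x\in\mathbb R^d$, we have $s(A_tx)\le\|x\|$ and $\mathbb Es(e_t)\le\kappa$, and $S_t(x)$ has a density bounded by $\kappa$.*

*(b) For all measurable $g_t$ with $|g_t|\le1$ and all $0\le\theta\le1/m$,*

$$\log\mathbb E\exp\Big(\theta\sum_t\big(g_t(O_t)-\mathbb Eg_t(O_t)\big)\Big)\le m\theta^2\sum_t\mathbb Eg_t(O_t)^2 .$$

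The first bound in (a) is a choice of units when the $A_t$ are bounded. Part (b) is our mixing condition. It holds with $m=1$ for independent $O_t$, because

$$\log\mathbb E\exp\big(\theta(g-\mathbb Eg)\big)\le\theta^2\mathbb Eg^2\qquad(|g|\le1,\ 0\le\theta\le1). \tag{4}$$

By Hölder's inequality it holds for $(m-1)$-dependent sequences, stationary or not. It also holds, with $m=20/\gamma$, for functions of a stationary Markov chain with $L^2$ spectral gap $\gamma$ (Jiang et al., 2018, Theorem 1.1).

Cancellation is what makes (b) plausible. Consider $\mathbf y_t=\mathbf y_{t-1}+a_t+w_t$ and $\epsilon_t=\epsilon_{t-1}+\eta_t$, with a model that adds the action $a_t$ to the last estimate. Then $e_t=-w_t-\eta_t$ contains no accumulated drift, whatever the feedback policy.

**Theorem 1.** *Under Assumption 2, let $1/T\le\delta\le1$ and $r=r(\delta)$. Then*

$$\Gamma:=\sup_{\tau,q,z}\Big\{|L^\tau(q,z)-\bar L^\tau(q,z)|-\frac r2\,\mathcal E(z)\Big\}\quad\text{satisfies}\quad\mathbb E\Gamma\le Cr, \tag{5}$$

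*where $C$ depends only on $(d,\kappa,m)$. In particular, let $Z$ be coupled with $O$ in any way, with $\mathbb E\mathcal E(Z)\le1$. Let $Z'$ be independent of $O$ and have the same one-time marginals as $Z$. Then*

$$\sup_{q\ge0}\Big|\frac1T\sum_{t=1}^T\Big(\mathbb P\big(S_t(Z_t)>q\big)-\mathbb P\big(S_t(Z_t')>q\big)\Big)\Big|\le (C+\tfrac12)r. \tag{6}$$

Here $S_t(Z_t)$ is the true score and $S_t(Z_t')$ is an augmented score. So (6) justifies noise augmentation without Gaussian residuals and without uncorrelatedness. The proof is in Appendix B.

### 4.3 Drift-Certified Conformal Prediction

Theorem 1 involves unknown constants, and Assumption 2 may fail. DCCP therefore measures the possible effect of dependence on the calibration data. Given $\lambda>0$ and $N\ge2$, it has four steps.

**i)** Compute the miscoverage that independent noise would produce:

$$\widehat R(q)=\sup_{\nu\in\mathcal N}\int\frac1N\sum_{i=1}^NL_i(q,z)\,\nu(dz).$$

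For $\mathcal N_{\rm G}(\delta)$, this is the tail function of the Gaussian-augmented scores pooled over time.

**ii)** For each pair of calibration trajectories, compute how well a slow path can tell them apart:

$$D_{ij}=\sup_{q,z}\big\{|L_i(q,z)-L_j(q,z)|-\lambda\mathcal E(z)\big\}\in[0,1].$$

Let $\bar D$ be the average of $D_{ij}$ over the pairs $i<j\le N$.

**iii)** If $\lambda+\bar D+2/N>\alpha$, set $\hat q=\infty$. Otherwise set

$$\hat q=\inf\{q\ge0:\widehat R(q)\le\alpha-\lambda-\bar D\}.$$

**iv)** Output $\widehat{\mathcal C}_t=\{y:s(f_M(\mathbf x_t^{\rm obs})-y)\le\hat q\}$.

**Theorem 2.** *Under Assumption 1 alone, DCCP satisfies (2) for every $\lambda>0$, $N\ge2$ and $T\ge1$.*

The theorem remains true if $D_{ij}$ is replaced by any upper bound in $[0,1]$ that is a fixed symmetric function of the two records. For fixed $q$, the objective in step ii) links only neighboring time steps, so it lends itself to dynamic programming on a grid.

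To describe the size of the sets, define

$$R(q)=\sup_{\nu\in\mathcal N}\int\bar L(q,z)\,\nu(dz),\qquad M(q)=\frac1T\sum_{t=1}^T\mathbb P\big(s(e_t^{\rm true})>q\big).$$

Let $q^{\rm ind}(a)$ and $q^{\rm true}(a)$ be the smallest radii with $R(q)\le a$ and $M(q)\le a$, respectively. The first is the best radius that is valid over $\mathcal N$ when the law of $O$ is known and the noise is independent of $O$. The second is the radius of an oracle with unlimited ground truth.

**Theorem 3.** *Under Assumptions 1 and 2, let $1/T\le\delta\le1$, $\lambda=r(\delta)$ and $N\ge4/\alpha$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le Cr(\delta)$ such that*

$$\hat q\le q^{\rm ind}(\alpha-\Delta)\qquad\text{whenever }\Delta\le\alpha/2 .$$

*If all laws in $\mathcal N$ have the same one-time marginals, as in $\mathcal N_{\rm G}(\delta)$, the same statement holds with $q^{\rm true}$ in place of $q^{\rm ind}$, and*

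$$1-\alpha\le\frac1T\sum_{t=1}^T\mathbb P\big(\mathbf y_t\in\widehat{\mathcal C}_t\big)\le1-\alpha+Cr(\delta).$$

*The constant $C$ depends only on $(d,\kappa,m)$.*

The procedure does not use $\kappa$ or $m$, and $N$ need not grow as $\delta\to0$. Both theorems are proved in Appendix C.

### 4.4 Deployment under Distribution Shift

A planner that reacts to the prediction sets changes the law of the test trajectory. The same statistic then serves as a runtime monitor. Fix $b>0$ with $\lambda+b+1/T<\alpha$, and use the radius

$$\tilde q=\inf\{q\ge0:\widehat R(q)\le\alpha-\lambda-b-1/T\}.$$

Raise an alarm after the first step $\tau$ at which the observable quantity

$$G_\tau=\sup_{q,z}\Big\{L^\tau_{N+1}(q,z)-\frac1N\sum_{i=1}^NL_i^\tau(q,z)-\lambda\mathcal E(z)\Big\}$$

exceeds $b$.

**Corollary 1.** *Let $\mathcal N$ be as in Assumption 1. Suppose only that the conditional law of $Z^{(N+1)}$ given the calibration records belongs to $\mathcal N$. Then the expected number of missed true states, up to and including the alarm step (or step $T$ if there is no alarm), is at most $\alpha T$. Under the hypotheses of Theorem 3, an alarm has probability at most $Cr(\delta)/b$.*

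## 5 Optimality

### 5.1 Setting

Let $d=1$, $s=|\cdot|$ and $A_t=1$, and let $e_1,\dots,e_T$ be i.i.d. $N(0,1)$. This is the situation when $f_M$ is the identity and the state estimate is a random walk. The observed past at step $t$ is then $e_1,\dots,e_{t-1}$. Every joint law of $(e,Z)$ corresponds to a true trajectory, namely $\mathbf y_t=\mathbf y_t^{\rm obs}-Z_t$.

A *procedure* outputs sets $\mathcal C_t\subseteq\mathbb R$ for $e_t^{\rm true}=e_t+Z_t$. They may depend, jointly measurably, on the calibration records, on $e_1,\dots,e_{t-1}$ and on independent randomness. They need not be intervals, and the procedure may know the law of $e$. It is *valid* if its time-averaged coverage is at least $1-\alpha$ whenever Assumption 1 holds with $\mathcal N=\mathcal N_{\rm G}(\delta)$.

If $Z$ were independent of $e$, the shortest valid set would be $I=[-q_*,q_*]$ with $q_*=\sqrt2\,\Phi^{-1}(1-\alpha/2)$. Let $p$ be the $N(0,2)$ density and $\beta=p(q_*)$. Since DCCP occasionally outputs $\mathbb R$, we cap lengths at a constant $K\ge2/\beta$:

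$$\operatorname{Len}=\frac1T\sum_{t=1}^T\mathbb E\min\{|\mathcal C_t|,K\}.$$

Lower bounds on $\operatorname{Len}$ also hold for uncapped lengths.

### 5.2 Main Results

**Theorem 4.** *Fix $\alpha\in(0,1/2]$ and $K\ge2/\beta$. There are constants $c,C,\delta_0>0$ such that, for all $\delta\le\delta_0$, $T\ge1/\delta$ and $N\ge4/\alpha$,*

$$c\,\sqrt\delta\,\log^{3/4}(2/\delta)\ \le\ \inf_{\text{valid procedures}}\operatorname{Len}-2q_*\ \le\ C\,\sqrt\delta\,\log^{3/4}(2/\delta).$$

*DCCP attains the upper bound. The lower bound holds for every $N$, even if validity is required only when $\operatorname{Corr}(Z_{t-1},Z_t)\ge\rho:=1-\delta^2/2$ at every step.*

The price of unknown dependence in this model is therefore of order $(1-\rho)^{1/4}\log^{3/4}\frac1{1-\rho}$.

The main obstacle in the lower bound is adaptivity. Noise that lines up with the residuals is partly revealed by them, and a procedure could use this to recenter its sets. Our construction uses only a band of intermediate scales and hides the direction of the drift behind a random sign. It causes extra misses of order $r(\delta)$, while any adaptive response recovers only $O(\delta^{8/15})$.

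Both time averaging and slowness are needed for a vanishing price.

**Proposition 2.** *In the setting of Section 5.1, the following hold for every $\delta>0$.*

*(a) If a procedure has coverage $1-\alpha$ at a given step $t$ for all joint laws with noise in $\mathcal N_{\rm G}(\delta)$, then $\mathbb E\min\{|\mathcal C_t|,K\}\ge\sqrt2\cdot2q_*$.*

*(b) If it has time-averaged coverage $1-\alpha$ for all joint laws with $N(0,1)$ noise marginals, then $\operatorname{Len}\ge\sqrt2\cdot2q_*$.*

Both results are proved in Appendix D.

## 6 Conclusion and Limitations

Slowly drifting noise behaves, on time average, almost as if it were independent of mixing residuals. DCCP measures the discrepancy from observed data and obtains finite-sample time-averaged coverage of the true states under arbitrary dependence. Its excess length has the optimal order in the scalar Gaussian model.

The method still relies on the estimator for the class $\mathcal N$, including $\delta$. If the residuals contain a persistent component, DCCP stays valid but may be conservative or output the whole space. The noise in our lower bound has Gaussian marginals but is not a Gaussian process, and it depends on the entire residual sequence. Narrower classes, such as Gauss–Markov noise, may have a smaller price. We have not optimized constants or run experiments, and $r(\delta)$ is small only for long trajectories with slow drift.

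## A Proof of Proposition 1

The hypothesis gives $\mathbb E\epsilon_t\epsilon_{t-1}^\top=\Sigma_{t-1}$. Hence $\mathbb E\langle Z_t,Z_{t-1}\rangle=\operatorname{tr}(\Sigma_t^{-1/2}\Sigma_{t-1}^{1/2})$. This product of two positive definite matrices has positive eigenvalues $\mu_1,\dots,\mu_d$, so

$$\mathbb E\|Z_t-Z_{t-1}\|^2=2\sum_k(1-\mu_k)\le-2\sum_k\log\mu_k=\log\det\Sigma_t-\log\det\Sigma_{t-1}.$$

Summing over $t$ proves the claim. □

## B Proof of Theorem 1

In this appendix, $C$ depends only on $(d,\kappa,m)$. We write $\ell=\log(2/\delta)$ and $F^\tau=L^\tau-\bar L^\tau$. By Assumption 2(a), each $S_t$ is $1$-Lipschitz.

The suprema defining $\Gamma$, $D_{ij}$ and $G_\tau$ can be restricted to rational $(q,z)$, and are therefore measurable. Indeed, a small increase of $q$ followed by a sufficiently small change of $z$ leaves all indicators unchanged, and the other terms are continuous.

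We use a standard entropy bound. For $\mathbb Z^d$-valued $Y_1,\dots,Y_n$, comparison with a product of two-sided geometric laws gives

$$H(Y_1,\dots,Y_n)\le Cn\log\Big(2+\frac1n\sum_a\mathbb E\|Y_a\|\Big). \tag{7}$$

**Lemma 1.** *Let $W$ be a discrete random variable, coupled with $O$ in any way, with $H(W)\le T\eta$. Let $|g_t(w,\cdot)|\le1$, and let a bar denote expectation over $O_t$ at fixed $w$. If $\frac1T\sum_t\mathbb E\,\overline{g_t^2}(W)\le V$, then*

$$\mathbb E\,\frac1T\sum_t\big(g_t(W,O_t)-\bar g_t(W)\big)\le2\sqrt{mV\eta}+2m\eta .$$

*Proof.* For $0<\theta\le1/m$, put

$$X_w=\theta\sum_t\big(g_t(w,O_t)-\bar g_t(w)\big)-m\theta^2\sum_t\overline{g_t^2}(w).$$

Assumption 2(b) gives $\mathbb E\exp X_w\le1$. Let $\pi$ be the mass function of $W$. By Jensen's inequality,

$$\mathbb EX_W-H(W)=\mathbb E\log\big(\pi(W)\exp X_W\big)\le\log\sum_w\pi(w)\,\mathbb E\exp X_w\le0 .$$

The quantity in the lemma is thus at most $\eta/\theta+m\theta V$. Take $\theta=\min\{1/m,\sqrt{\eta/(mV)}\}$. □

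**Lemma 2.** *Let $(\tau,Q,Z)$ be coupled with $O$ in any way, and suppose that $k:=(1+\mathbb E\mathcal E(Z))^{1/2}$ is finite. Then $\mathbb E|F^\tau(Q,Z)|\le Ckr$.*

*Proof.* **Step 1: the scalar parameters.** Rounding $\tau$ down to a multiple of $\lceil\delta T\rceil$ changes $F^\tau$ by at most $\delta$. Replacing $Q$ by $\min\{Q,1/\delta\}$ changes it by at most $Ck\delta$ in mean, because $\mathbf 1\{S_t(x)>1/\delta\}\le\delta(s(e_t)+\|x\|)$. Assume that both replacements have been made.

Let $\tilde Q$ be $Q$ rounded down to a multiple of $\delta$, and let $\sigma$ be the sign of $F^\tau(Q,Z)$. Since $T\delta\ge1$, we have $H(\sigma,\tau,\tilde Q)\le C\ell\le CT\delta\ell$.

**Step 2: approximations of the path.** Choose $J$ with $2^J\le1/\delta<2^{J+1}$. Let $n\le2T$ be the least multiple of $2^J$ that is at least $T$. Extend $Z$ to $\{0,\dots,n\}$ by $Z_0=Z_1$ and $Z_t=Z_T$ for $t>T$. Write

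$$\nabla Y_t=Y_t-Y_{t-1},\qquad\|Y\|_*^2=\frac1n\sum_{t=1}^n\mathbb E\|Y_t\|^2 .$$

Then $\|\nabla Z\|_*\le Ck\delta$.

Call the multiples of $2^j$ the nodes of level $j$, and let $P_j$ be linear interpolation through these nodes. The sequence $\nabla P_jZ$ is the average of $\nabla Z$ over blocks of length $2^j$. The sequences $\nabla(P_j-P_{j+1})Z$ are therefore orthogonal, and their norms $v_j=\|\nabla(P_j-P_{j+1})Z\|_*$ satisfy $\sum_{j<J}v_j^2\le Ck^2\delta^2$.

The path $(P_j-P_{j+1})Z$ consists of tents of half-width $2^j$. Its peaks have root-mean-square size $2^jv_j$, and its norm is at most $2^jv_j$. For $0\le j\le J$, define the deterministic numbers

$$u_j=k\delta^2+\sum_{i<J}2^{-|i-j|}v_i,\qquad h_j=2^ju_j .$$

Young's convolution inequality and the definitions give

$$\sum_ju_j^2\le Ck^2\delta^2,\qquad k\delta^2\le h_j\le Ck2^j\delta,\qquad h_{j+1}\le4h_j,\qquad\sum_{i\le j,\ i<J}2^iv_i\le h_j. \tag{8}$$

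Let $Z^j$ be obtained by rounding the values of $Z$ at the level-$j$ nodes to $h_j\mathbb Z^d$ and interpolating linearly. By (8), $\|Z-Z^j\|_*\le Ch_j$.

**Step 3: entropy.** At a level-$j$ node, $Z^j-Z^{j+1}$ differs from $(P_j-P_{j+1})Z$ by at most $Ch_j$. Its expected norm, averaged over these nodes, is thus at most $Ch_j$. Apply (7) to the differences between $Z^j/h_j$ and the integer rounding of $Z^{j+1}/h_j$ at these nodes. This gives $H(Z^j\mid Z^{j+1})\le CT2^{-j}$.

There are between $T2^{-J}$ and $CT\delta$ nodes of level $J$. The sum of $\mathbb E\|Z_t\|$ over them is at most $3\sum_{t=1}^T\mathbb E\|Z_t\|\le CkT$. Since $h_J\ge k\delta^2$, (7) gives $H(Z^J)\le CT\delta\ell$. Hence $W_j=(\sigma,\tau,\tilde Q,Z^J,\dots,Z^j)$ satisfies

$$H(W_j)\le T\eta_j,\qquad\eta_j=C(2^{-j}+\delta\ell).$$

**Step 4: the chain.** Let $j_0=\lceil J/2\rceil$, so that $2^{-j_0}\asymp\sqrt\delta$. Lemma 1 with $W=W_J$ and $V=1$ gives

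$$\mathbb E\,\sigma F^\tau(\tilde Q,Z^J)\le C\sqrt{\delta\ell}\le Cr .$$

For $j_0\le j<J$, apply Lemma 1 with $W=W_j$ and

$$g_t=\sigma\mathbf 1\{t\le\tau\}\big(\mathbf 1\{S_t(Z^j_t)>\tilde Q\}-\mathbf 1\{S_t(Z_t^{j+1})>\tilde Q\}\big).$$

The Lipschitz and density bounds give $\overline{g_t^2}\le2\kappa\|Z_t^j-Z_t^{j+1}\|$, so we may take $V=Ch_j$. Summing over $j$,

$$\mathbb E\,\sigma\big(F^\tau(\tilde Q,Z^{j_0})-F^\tau(\tilde Q,Z^J)\big)\le C\sum_{j=j_0}^{J-1}\Big(\sqrt{u_j}+\sqrt{h_j\delta\ell}+2^{-j}+\delta\ell\Big).$$

By Hölder's inequality and (8),

$$\sum_j\sqrt{u_j}\le(J+1)^{3/4}\Big(\sum_ju_j^2\Big)^{1/4}\le C\sqrt k\,r .$$

The second terms sum to at most $C\sqrt{k\delta\ell}$, by (8). The last two sum to at most $C(\sqrt\delta+\delta\ell^2)$. The total is at most $Ckr$.

**Step 5: the remainder.** For each block $B$ between consecutive nodes of level $j_0$, let $b_B$ be $\delta+\max_{t\in B}\|Z_t-Z_t^{j_0}\|$, rounded up to a multiple of $k\sqrt\delta$. The maximum is at most $\sum_{t\in B}\|\nabla Z_t\|+Ch_{j_0}$. The average of $\mathbb Eb_B$ over the blocks is therefore at most $Ck\sqrt\delta$. By (7), the variable $W=(W_{j_0},(b_B)_B)$ has entropy at most $CT\sqrt\delta$.

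For $t\in B$, let $g_t=\mathbf 1\{|S_t(Z_t^{j_0})-\tilde Q|\le b_B\}$. For every value of $O_t$, this dominates $|\mathbf 1\{S_t(Z_t)>Q\}-\mathbf 1\{S_t(Z_t^{j_0})>\tilde Q\}|$. Consequently,

$$|F^\tau(Q,Z)-F^\tau(\tilde Q,Z^{j_0})|\le\frac1T\sum_t(g_t-\bar g_t)+\frac2T\sum_t\bar g_t .$$

We have $\bar g_t=\overline{g_t^2}\le2\kappa b_B$. Lemma 1 with $V=Ck\sqrt\delta$ and $\eta=C\sqrt\delta$ bounds the mean of the right side by $Ck\sqrt\delta$. Adding Steps 1, 4 and 5 proves the lemma. □

*Proof of Theorem 1.* Restrict the supremum in (5) to a finite set of triples that contains one with $z=0$, and let $(\tau,Q,Z)$ be a maximizer. With $x=\mathbb E\mathcal E(Z)<\infty$, Lemma 2 bounds the expected maximum by

$$Cr\sqrt{1+x}-rx/2\le\tfrac12(C^2+1)\,r .$$

Monotone convergence over an exhaustion of the rational triples gives (5).

For (6), the average of the first probabilities is $\mathbb EL(q,Z)$. The average of the second is $\mathbb E\bar L(q,Z')$. This equals $\mathbb E\bar L(q,Z)$, because $\bar L(q,\cdot)$ is a sum of functions of single time steps. The difference is at most $\mathbb E\Gamma+r/2$ in absolute value. □

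## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

The function $\widehat R$ is nonincreasing. It is lower semicontinuous, being a supremum of such functions, and hence right-continuous. It tends to zero by Markov's inequality and the energy bound. So when $\lambda+\bar D+2/N\le\alpha$, the radius $\hat q$ is finite and $\widehat R(\hat q)\le\alpha-\lambda-\bar D$.

Define $D_{ij}$ for all $N+1$ trajectories. For each $j$, let $\bar D_{-j}$ be the average over the pairs that avoid $j$, and let

$$a_j=\frac1N\sum_{i\ne j}D_{ij},\qquad\mathcal A_j=\{\lambda+\bar D_{-j}+2/N\le\alpha\}.$$

Off $\mathcal A_{N+1}$ there are no misses. On $\mathcal A_{N+1}$, the definition of $D_{i,N+1}$ gives, with $Z=Z^{(N+1)}$,

$$L_{N+1}(\hat q,Z)\le\frac1N\sum_{i\le N}L_i(\hat q,Z)+\lambda\mathcal E(Z)+a_{N+1}.$$

The path $Z$ may depend on $O^{(N+1)}$, but it is independent of the calibration records. Given those records, the first two terms have total mean at most $\widehat R(\hat q)+\lambda\le\alpha-\bar D_{-(N+1)}$. By exchangeability, the time-averaged miscoverage is therefore at most

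$$\mathbb E\Big[\mathbf 1_{\mathcal A_{N+1}}\big(\alpha-\bar D_{-(N+1)}+a_{N+1}\big)\Big]=\mathbb E\Big[\frac1{N+1}\sum_{j=1}^{N+1}\mathbf 1_{\mathcal A_j}\big(\alpha-\bar D_{-j}+a_j\big)\Big]. \tag{9}$$

We show that the average in (9) is always at most $\alpha$. This is clear if no $\mathcal A_j$ occurs. For any $j\ne j'$,

$$|\bar D_{-j}-\bar D_{-j'}|=\binom N2^{-1}\Big|\sum_{i\ne j,j'}(D_{ij'}-D_{ij})\Big|\le\frac2N .$$

Hence, if some $\mathcal A_{j'}$ occurs, then $\bar D_{-j}\le\alpha$ for every $j$. All the terms $\alpha-\bar D_{-j}+a_j$ are then nonnegative, and removing the indicators can only increase the average. The result is exactly $\alpha$, because both $\bar D_{-j}$ and $a_j$ average over $j$ to the mean of $D_{ij}$ over all pairs. □

### C.2 Proof of Theorem 3

Let $\Gamma_i\ge0$ be the quantity (5) for trajectory $i$, and let $\bar\Gamma$ be its average over $i\le N$. Since $\lambda=r$, the triangle inequality gives $D_{ij}\le\Gamma_i+\Gamma_j$. Together with the energy bound, this yields

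$$\bar D\le2\bar\Gamma,\qquad\sup_q|\widehat R(q)-R(q)|\le\bar\Gamma+r/2 .$$

Put $\Delta=3\bar\Gamma+3r/2$. Theorem 1 gives $\mathbb E\Delta\le Cr$.

Suppose that $\Delta\le\alpha/2$. Then $\lambda+\bar D+2/N\le\alpha$. At $q=q^{\rm ind}(\alpha-\Delta)$ we have

$$\widehat R(q)\le\alpha-2\bar\Gamma-r\le\alpha-\bar D-\lambda,$$

so $\hat q\le q^{\rm ind}(\alpha-\Delta)$.

Now let all laws in $\mathcal N$ have the same marginals. By (6), $\sup_q|M(q)-R(q)|\le\Delta_0$ for a constant $\Delta_0\le Cr$. Thus $q^{\rm ind}(a)\le q^{\rm true}(a-\Delta_0)$, and the radius bound holds for $q^{\rm true}$ with $\Delta+\Delta_0$ in place of $\Delta$.

Finally, $R$ is continuous and decreases from $1$ to $0$. Hence $R(\hat q)\ge\alpha-\Delta$ when $\Delta\le\alpha/2$, and $R(\hat q)\ge\alpha-2\Delta$ in all cases. The miscoverage equals $\mathbb EM(\hat q)\ge\alpha-2\mathbb E\Delta-\Delta_0$. The other inequality is Theorem 2. □

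### C.3 Proof of Corollary 1

Let $\tau_*$ be the alarm step, or $T$ if there is none. Since $G_0=0$ and $G_\tau\le G_{\tau-1}+1/T$, we have $G_{\tau_*}\le b+1/T$. Using $L_i^{\tau_*}\le L_i$ and writing $Z=Z^{(N+1)}$,

$$L_{N+1}^{\tau_*}(\tilde q,Z)\le b+\frac1T+\frac1N\sum_{i\le N}L_i(\tilde q,Z)+\lambda\mathcal E(Z).$$

Given the calibration records, the right side has mean at most $\alpha$. Under the hypotheses of Theorem 3, $\max_\tau G_\tau\le\Gamma_{N+1}+\bar\Gamma$, and Markov's inequality bounds the alarm probability. □

## D Proofs of Theorem 4 and Proposition 2

Constants in this appendix depend only on $(\alpha,K)$. In D.1 and D.2, $\delta$ is sufficiently small.

### D.1 A Family of Slow Paths

Let $\xi_1,\dots,\xi_T$ be i.i.d. uniform on $[-\frac12,\frac12)$. For a path $w\in[0,\frac14)^T$, define

$$X_t(w)=-\operatorname{sign}(\xi_t)\,\mathbf 1\{|\xi_t|\le w_t\}.$$

**Lemma 3.** *For $T\ge1/\delta$, there is a finite family $\mathcal W$ of paths with $\log|\mathcal W|\le T\delta^{4/5}$ and the following properties. Every $w\in\mathcal W$ satisfies*

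$$0\le w_t\le\delta^{3/20},\qquad\sum_{t=1}^T(w_t-w_{t-1})^2\le T\delta^2\quad(w_0:=w_T).$$

*Moreover, $\mathbb E\max_{w\in\mathcal W}\frac1T\sum_tX_t(w)\ge c\,r(\delta)$.*

*Proof.* **Construction.** Let $J=\lfloor\frac1{20}\log_4(1/\delta)\rfloor$ and $v=\delta/\sqrt J$. Let $n_J$ be the power of $4$ in $[\delta^{-4/5},4\delta^{-4/5})$, and put $n_j=4^{J-j}n_J$ for $1\le j\le J$. Then $n_1\le\delta^{-17/20}\le T$. Let $T'\ge T/2$ be the largest multiple of $n_1$ that does not exceed $T$.

For each $j$, divide $(0,T']$ into blocks of length $n_j$. For a block $B=(a,b]$, let $\psi_B(t)=v\min\{t-a,b-t\}$ on $B$ and $\psi_B=0$ elsewhere. Then $\sum_t\psi_B(t)=v|B|^2/4$. The family $\mathcal W$ consists of the paths

$$w^\eta=\sum_B\eta_B\psi_B,\qquad\eta_B\in\{0,1\},$$

where the sum runs over the blocks of all levels.

There are at most $\frac43T/n_J$ blocks, which gives the bound on $|\mathcal W|$. The height of $w^\eta$ is at most $v\sum_jn_j/2\le\delta^{3/20}$. The increment sequences of the $\psi_B$ are orthogonal, so the squared increments of $w^\eta$ sum to at most $JTv^2=T\delta^2$.

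**Gaussian replacement.** We use Lindeberg's method with a soft maximum, as in Chatterjee (2005). The vectors $(X_t(w))_w$ are independent over $t$ and centered, with covariances $2\min\{w_t,w_t'\}$. The vectors $(\mathsf B_t(2w_t))_w$, for independent Brownian motions $\mathsf B_t$, have the same means and covariances. For both, the sup norm has a bounded third moment.

The function $\Psi(x)=\theta^{-1}\log\sum_w\exp(\theta x_w)$ lies between $\max x$ and $\max x+\theta^{-1}\log|\mathcal W|$. Its third derivative in a direction $y$ is $\theta^2$ times a third central moment of the coordinates of $y$, so it is at most $8\theta^2\|y\|_\infty^3$ in absolute value. Replace the $T$ vectors one at a time and use Taylor's formula. With $U(w)=\sum_t\mathsf B_t(2w_t)$ and $\theta=\delta^{4/15}$, we obtain

$$\Big|\mathbb E\max_w\sum_tX_t(w)-\mathbb E\max_wU(w)\Big|\le\frac{T\delta^{4/5}}\theta+CT\theta^2\le CT\delta^{8/15}. \tag{10}$$

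**Comparison with a tree.** Given $\eta$ and $\eta'$, let $\mathcal B$ be the set of maximal blocks at which they differ. These blocks are disjoint. On $B\in\mathcal B$ the coarser tents cancel in $w^\eta-w^{\eta'}$, and the finer tents have total area at most one third of the area of $\psi_B$. Hence

$$\mathbb E\big(U(w^\eta)-U(w^{\eta'})\big)^2=2\sum_t|w_t^\eta-w_t^{\eta'}|\ge\frac v3\sum_{B\in\mathcal B}|B|^2 .$$

Let $\eta[B]$ list the values of $\eta$ at $B$ and at the blocks containing $B$. With independent standard normal variables $\gamma(B,\cdot)$, define

$$Y(\eta)=\sqrt{v/8}\,\sum_B|B|\,\gamma(B,\eta[B]).$$

Only blocks contained in a member of $\mathcal B$ contribute to $Y(\eta)-Y(\eta')$. Therefore

$$\mathbb E\big(Y(\eta)-Y(\eta')\big)^2\le2\cdot\frac v8\cdot\frac43\sum_{B\in\mathcal B}|B|^2=\frac v3\sum_{B\in\mathcal B}|B|^2 .$$

The Sudakov–Fernique inequality states that, of two centered Gaussian vectors, one whose increment variances are all at least as large has at least as large an expected maximum (Adler and Taylor, 2007, Section 2.2). So $\mathbb E\max U\ge\mathbb E\max Y$.

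Choose the $\eta_B$ greedily from coarse to fine. Each choice selects the larger of two fresh standard normal variables, and this maximum has mean $1/\sqrt\pi$. Thus

$$\mathbb E\max Y\ge\sqrt{v/(8\pi)}\;JT'\ge cT\sqrt\delta\,J^{3/4}.$$

Since $\delta^{8/15}=o(r(\delta))$, (10) completes the proof. □

### D.2 Proof of Theorem 4

**Upper bound.** DCCP is valid by Theorem 2. Assumption 2 holds with $\kappa=m=1$, and $q^{\rm ind}(a)=\sqrt2\,\Phi^{-1}(1-a/2)$ is Lipschitz on $[\alpha/2,\alpha]$. Theorem 3 gives

$$\operatorname{Len}\le2q_*+C\,\mathbb E\Delta+K\,\mathbb P(\Delta>\alpha/2)\le2q_*+Cr(\delta).$$

**Lower bound.** Fix a valid procedure. The joint law of $e$ and the sets $\mathcal C_t$ is the same under all couplings with the noise, and so is $\operatorname{Len}$.

**Step 1: the coupling.** Let $p_0=\phi(1/2)$, and let $u_1,\dots,u_T$ be i.i.d. uniform on $[-\frac12,\frac12)$. Independently for each $t$, set $e_t=u_t$ with probability $p_0$. Otherwise draw $e_t$ independently from the density $(\phi-p_0\mathbf 1_{[-1/2,1/2)})/(1-p_0)$. The $e_t$ are then i.i.d. $N(0,1)$.

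Independently of all this and of each other, draw $\zeta$ uniformly from $[q_*-\frac14,q_*+\frac14]$, a fair sign $\sigma$, and a uniform cyclic shift $\omega$ of $\{1,\dots,T\}$. Let $\xi_t$ be $u_t+\zeta-q_*$ reduced modulo one to $[-\frac12,\frac12)$. The $\xi_t$ are i.i.d. uniform and independent of $(\zeta,\sigma,\omega)$.

Let $W$ maximize $\sum_tX_t(w)$ over the family $\mathcal W$ shifted by $\omega$, with ties broken by a fixed order on $\mathcal W$. The law of $W$ is invariant under cyclic shifts, and $W$ is independent of $(\zeta,\sigma)$. Let $W'$ be a copy of $W$ that is independent of everything else, and set

$$Z_t=\zeta+\sigma W_t,\qquad Z_t'=\zeta+\sigma W_t'.$$

By shift invariance, $\mathbb E(Z_t-Z_{t-1})^2\le\delta^2$ for every $t$. All the $Z_t$ and $Z'_t$ have the same density $f$. It is bounded by $2$ and supported in $[q_*-\frac12,q_*+\frac12]$, so $p_1f\le\phi$ for $p_1=\phi(q_*+\frac12)/2$.

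The actual noise is $Z$ with probability $p_1$, decided by an independent coin. Otherwise it is constant in time, with an independent value of density $(\phi-p_1f)/(1-p_1)$. This noise has $N(0,1)$ marginals and lag-one correlations at least $1-\delta^2/2$, so the procedure must cover under it.

For a random path $Y$, write $\operatorname{cov}(\mathcal C,Y)=\frac1T\sum_t\mathbb P(e_t+Y_t\in\mathcal C_t)$. If $Z$ were replaced by $Z'$ in the mixture, the true error would be $N(0,2)$ and independent of $\mathcal C_t$. Validity therefore gives

$$1-\alpha\le\frac1T\sum_t\mathbb E\int_{\mathcal C_t}p\;+\;p_1\big(\operatorname{cov}(\mathcal C,Z)-\operatorname{cov}(\mathcal C,Z')\big). \tag{11}$$

**Step 2: the interval $I$ loses coverage.** Steps at which $e_t$ was drawn from the second component contribute equally to $\operatorname{cov}(I,Z)$ and $\operatorname{cov}(I,Z')$. At the other steps, $e_t+Z_t\ge q_*-1>-q_*$, because $\alpha\le1/2$ implies $q_*>0.9$. A miss then means that $x+\sigma W_t>0$, where $x=u_t+\zeta-q_*$.

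We have $|x|\le\frac34$, so $x=\xi_t$ whenever either has absolute value below $\frac14$. Averaging over $\sigma$, the indicator of a miss becomes, almost surely,

$$\tfrac12\mathbf 1\{x>-W_t\}+\tfrac12\mathbf 1\{x>W_t\}=\mathbf 1\{x>0\}+\tfrac12X_t(W).$$

The same holds for $W'$, and $\mathbb EX_t(W')=0$. By Lemma 3,

$$\operatorname{cov}(I,Z)-\operatorname{cov}(I,Z')=-\frac{p_0}{2T}\,\mathbb E\sum_tX_t(W)\le-c_1r(\delta). \tag{12}$$

**Step 3: adaptation recovers little.** Put $v_t=\min\{1,|\mathcal C_t\triangle I|\}$ and $V=\frac1T\sum_t\mathbb Ev_t$. Define

$$g_t(z)=(\mathbf 1_{\mathcal C_t}-\mathbf 1_I)(e_t+z),\qquad\bar g_t(z)=\int(\mathbf 1_{\mathcal C_t}-\mathbf 1_I)(y)\,\phi(y-z)\,dy .$$

Let $\mathcal F_{t-1}$ be generated by the calibration records, the procedure's randomness, $(\zeta,\sigma,\omega)$ and $e_1,\dots,e_{t-1}$. The set $\mathcal C_t$ is $\mathcal F_{t-1}$-measurable, and $e_t$ is independent of $\mathcal F_{t-1}$.

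Fix a member of $\mathcal W$, let $w$ be its shift by $\omega$, and put $z_t=\zeta+\sigma w_t$. Given $\mathcal F_{t-1}$, the variable $g_t(z_t)$ has mean $\bar g_t(z_t)$ and second moment at most $v_t$. Applying (4) conditionally at each step, with $\theta=\delta^{4/15}$,

$$\mathbb E\exp\Big(\theta\sum_t\big(g_t(z_t)-\bar g_t(z_t)\big)-\theta^2\sum_tv_t\Big)\le1 .$$

Sum this over $\mathcal W$, keep only the term selected by $W$, and use Jensen's inequality. This yields

$$\frac1T\sum_t\mathbb E\big(g_t(Z_t)-\bar g_t(Z_t)\big)\le\frac{\delta^{4/5}}{\theta}+\theta V=\theta^2+\theta V .$$

Since $Z'$ is independent of $e$ and of the sets, $\mathbb Eg_t(Z'_t)=\mathbb E\bar g_t(Z'_t)$.

It remains to compare $\bar g_t(Z_t)$ with $\bar g_t(Z_t')$. Both $\|\phi''\|_1$ and $\|\phi''\|_\infty$ are below one, so $|\bar g_t''|\le v_t$. The sign $\sigma$ is independent of $(\mathcal C_t,\zeta,W,W')$, so the first-order terms in the Taylor expansions at $\zeta$ have mean zero. Hence

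$$|\mathbb E\bar g_t(Z_t)-\mathbb E\bar g_t(Z_t')|\le\delta^{3/10}\,\mathbb Ev_t\le\theta\,\mathbb Ev_t .$$

Together with (12), these bounds give

$$\operatorname{cov}(\mathcal C,Z)-\operatorname{cov}(\mathcal C,Z')\le-c_1r(\delta)+\theta^2+2\theta V. \tag{13}$$

**Step 4: departing from $I$ has a quadratic cost.** There is $c_2\in(0,1]$ such that every measurable set $\mathcal C$ satisfies

$$\int_{\mathcal C}p-\beta\min\{|\mathcal C|,K\}\le1-\alpha-2\beta q_*-c_2\min\{1,|\mathcal C\triangle I|\}^2. \tag{14}$$

Indeed, $1-\alpha-2\beta q_*=\int_I(p-\beta)\ge0$. If $|\mathcal C|>K$, the left side of (14) is at most $-1$. If $|\mathcal C|\le K$, it equals $\int_I(p-\beta)-\int_{\mathcal C\triangle I}|p-\beta|$. The claim then follows from $|p(y)-\beta|\ge c\min\{1,\big||y|-q_*\big|\}$.

Insert (13) and (14) into (11), and use $\frac1T\sum_t\mathbb Ev_t^2\ge V^2$. We get

$$\beta(\operatorname{Len}-2q_*)\ge p_1c_1r(\delta)+c_2V^2-2\theta V-\theta^2\ge p_1c_1r(\delta)-(1+1/c_2)\,\delta^{8/15}.$$

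For small $\delta$, the right side is at least $\frac12p_1c_1r(\delta)$. □

### D.3 Proof of Proposition 2

For (a), let the noise equal $e_t$ at all times. This constant path has a law in $\mathcal N_{\rm G}(\delta)$. For (b), let $Z_t=e_t$ for every $t$. At each step concerned, the true error is $2e_t\sim N(0,4)$ and is independent of $\mathcal C_t$.

Let $\tilde p$ be the $N(0,4)$ density. Its central interval of mass $1-\alpha$ is $\sqrt2\,I$, and $\tilde p=\beta/\sqrt2$ at the endpoints. Since $K\beta/\sqrt2>1$, the argument for (14) gives

$$\int_{\mathcal C}\tilde p-\frac\beta{\sqrt2}\min\{|\mathcal C|,K\}\le1-\alpha-\frac\beta{\sqrt2}\cdot2\sqrt2\,q_*$$

for every measurable $\mathcal C$. Taking expectations proves (a), and averaging over $t$ as well proves (b). □
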